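# Sharp bounds on the number of bivariate evaluations needed for black-box pairwise likelihood inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized pairwise likelihood of Mazo, Karlis and Rau keeps about $m$ of the $nd(d-1)/2$ terms of a pairwise likelihood, at the price of an extra variance of order $1/m$. We determine how much of this price can be avoided. Procedures may read all the data and make $m$ adaptive evaluations of the bivariate densities of an otherwise unknown model, which may involve covariates.

For continuous responses, if the cross-covariances of the pair scores have a positive semidefinite sum, no procedure improves the worst-case variance by more than a factor of two. Discrete responses behave differently. Suppose that the nonzero bivariate probabilities are bounded away from zero, that their logarithms have three derivatives bounded in mean square, and that the average pair identifies a parameter of fixed dimension. If the sum of the pair scores has variance $O(\lambda d^2)$, then, for large enough $d$, $n$ and $m$, the minimax squared error is of order
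$$\frac{\lambda}{nd^2}+\frac1m\min\left\{1,\left(\frac\lambda d\right)^{2/5}\right\}$$
in probability. For bounded $\lambda$, of the order of $d^{8/5}$ evaluations per observation are therefore necessary and sufficient to reach the precision of the complete pairwise likelihood.

*Keywords:* composite likelihood; discrete data; matrix completion; minimax lower bound; subsampling.

## 1 Introduction

A pairwise likelihood replaces an intractable joint density by the product of its bivariate margins (Lindsay, 1988; Varin et al., 2011). With $n$ observations of $d$ variables it has $nA$ terms, where $A=d(d-1)/2$, and each term may require a numerical integration. Mazo et al. (2023) retain each term independently with probability $\pi$. Their asymptotic variance exceeds that of the complete pairwise likelihood by a term of order $(1-\pi)/m$, where $m=n\pi A$.

Other sampling schemes have been analysed by Dillon and Lebanon (2010), Alfonzetti et al. (2023) and Bevilacqua et al. (2026). For ordinary likelihoods, subsampling can be improved greatly when a cheap approximation of the terms is available (Quiroz et al., 2019; Su et al., 2023). These works study particular families of estimators. They do not say how accurate an arbitrary procedure can be when it is allowed $m$ bivariate evaluations and has no such approximation.

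We answer this question in two settings. For continuous responses, under a sign condition on the score covariances, Theorem 1 gives a finite-sample lower bound within a factor of two of the variance of Mazo et al. (2023).

For discrete responses, the terms that belong to one observation are constrained: the bivariate probabilities are entries of a positive semidefinite matrix, simply because a joint distribution exists. Terms already evaluated can thus be used to predict the others. Under regularity conditions, and with cell probabilities bounded away from zero, this reduces the extra variance by a power of $nd/m$ (Theorem 2). Our main result, Theorem 3, shows that the resulting rate is optimal up to constants. Its lower bound concerns the estimation of the true parameter, so it also applies to procedures that make no attempt to approximate the pairwise likelihood.

Several tools are borrowed. That positive semidefiniteness saves entry evaluations is known in numerical linear algebra (Musco and Woodruff, 2017). Our predictor is a maximum determinant completion in the spirit of Dempster (1972). Its analysis is the noiseless case of the log-determinant argument of Christiano (2014); see also Hazan et al. (2012). Geometrically growing batches appear in Friedlander and Schmidt (2012). The lower bounds use one-time pads (Shannon, 1949), the cost of same-cluster queries (Mazumdar and Saha, 2017), and the idea of bounding a squared Hellinger distance by an expected cost (Ben-David and Blais, 2020).

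Section 2 describes the setting. Sections 3 and 4 treat continuous and discrete responses, and Section 5 discusses limitations. The proofs are in Sections A and B.

## 2 Pairwise likelihood inference under a budget

Let $X_i=(W_i,Y_i)$, $i=1,\dots,n$, be i.i.d. Here $W_i$ is a covariate whose law is free of the parameter, and $Y_i$ has $d\ge3$ coordinates. A *model* specifies the conditional law of $Y$ given $W$ for every $\theta\in\Theta\subset\mathbf R^q$. The true value is $\theta_0$. For a pair of coordinates $a$, let $f_a(y^{(a)}\mid w;\theta)$ be the bivariate density or probability function, and let $\ell_a(x;\theta)$ be its logarithm. The complete pairwise likelihood estimator $\hat\theta^{\rm PL}$ maximizes
$$L_n(\theta)=\frac1{nA}\sum_{i=1}^n\sum_a\ell_a(X_i;\theta).$$
With the scores $\dot\ell_a$ evaluated at $\theta_0$, put
$$S=\sum_a\mathrm E\,\dot\ell_a\dot\ell_a^\top,\qquad C=\sum_{a\ne b}\mathrm E\,\dot\ell_a\dot\ell_b^\top .$$
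By Theorem 1 of Mazo et al. (2023), for fixed $d$ and $\pi$ the randomized estimator has asymptotic covariance $V(\pi)/n$, where
$$V(\pi)=\frac{S^{-1}}\pi+S^{-1}CS^{-1}=S^{-1}(S+C)S^{-1}+\frac{1-\pi}\pi S^{-1}.\tag{1}$$

A *query* names a triple $(a,w,y^{(a)})$ and is answered by the whole function $\theta\mapsto f_a(y^{(a)}\mid w;\theta)$. A *procedure with budget $m$* receives the sample and an independent random seed, makes at most $m$ queries, and returns an estimate $\hat\theta$. Queries may depend on earlier answers and need not be located at observed values. The procedure may know a class to which the model belongs, but it has no other access to the model.

Each retained term of a pairwise likelihood costs one query. We therefore compare a budget $m$ with the sampling parameter $\pi=m/(nA)$.

## 3 Continuous responses

The Cauchy–Schwarz inequality gives $C\preceq(A-1)S$ in every model. Fix $S\succ0$ and $0\preceq C\preceq(A-1)S$. Let $\mathcal G(S,C)$ be the class of models with $\Theta=\mathbf R^q$ whose bivariate log densities are quadratic in $\theta$, whose pair scores are jointly Gaussian, and whose matrices equal $S$ and $C$ at every $\theta_0$. For $1\le m\le nA$, put $k=m/n=\pi A$ and
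$$V_*(\pi)=\frac{S^{-1}}\pi+\frac{A(k-1)_+}{(A-1)k}\,S^{-1}CS^{-1}.$$

**Theorem 1.** *For every procedure with budget $m$, every $v\in\mathbf R^q$ and every $t>0$,*
$$\sup_{\mathcal G(S,C),\ \theta_0}P\left(\sqrt n\,|v^\top(\hat\theta-\theta_0)|>t\right)\ \ge\ P\left(|N(0,v^\top V_*(\pi)v)|>t\right).$$
*Moreover, $V_*(\pi)\preceq V(\pi)\preceq(1+\min\{k,1/k\})\,V_*(\pi)$.*

The term $S^{-1}/\pi$ in (1) thus cannot be reduced at all in the worst case. The possible gain on the whole variance is at most two, and it disappears as $k\to0$ or $k\to\infty$.

The matrix $V_*$ is that of classical two-stage sampling (Cochran, 1977). If $k$ is an integer, draw $k$ pairs without replacement in each observation. The sensitivity matrix is then $kS/A$ and the variability matrix is $kS/A+k(k-1)C/\{A(A-1)\}$, so the sandwich formula gives exactly $V_*(\pi)$. If $k<1$, one random pair in each of $m$ observations gives the same conclusion.

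## 4 Discrete responses

### 4.1 Assumptions

Let $\Theta=[-1,1]^q$. Fix an integer $p\ge3$ and a constant $B\ge1$, and let $1\le\lambda\le d^2$.

**Assumption 1.** The response is discrete. Each function $\theta\mapsto f_a(y^{(a)}\mid w;\theta)$ is either identically zero or bounded below by $1/B$.

**Assumption 2.** On the nonzero cells, $\ell_a(x;\cdot)$ is $p$ times continuously differentiable. Its partial derivatives of orders $1,\dots,p$ are bounded in absolute value by $F_a(x)$, where $A^{-1}\sum_a\mathrm E\,F_a(X_1)^2\le B$.

**Assumption 3.** $S\succeq(A/B)I$, and $\mathrm E\,L_n(\theta_0)-\mathrm E\,L_n(\theta)\ge\|\theta-\theta_0\|^2/B$ for all $\theta\in\Theta$.

**Assumption 4.** $\operatorname{tr}(S+C)\le B\lambda A$.

The value $p=3$ is the order of differentiability used by Mazo et al. (2023). The number $\lambda$ plays the role of a design effect: it bounds the increase in variance caused by correlation between pair scores. No latent structure is assumed, and no regularity in the covariate.

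As an example, take an exchangeable Gaussian copula with correlation in $[0,1/2]$, rescaled to $\Theta$, and binary margins with bounded covariate-dependent thresholds. At zero correlation, each score is a product of two conditionally centered, independent factors. Hence $C=0$, and the assumptions hold with $\lambda=1$ and with $B$ free of $d$.

### 4.2 Predicting the terms that are not evaluated

Fix an observation $x=(w,y)$ and a value $\theta$. The matrix
$$M^*_{jj'}=P_\theta(Y_j=y_j,\ Y_{j'}=y_{j'}\mid W=w),\qquad 1\le j,j'\le d,$$
is a Gram matrix of indicator functions. It therefore belongs to
$$\mathcal K=\{M\succeq0:\ M_{jj}\le1\text{ for all }j\}.$$
Query $k\ge d$ independent uniform pairs $a_1,\dots,a_k$. Before the $t$-th query, predict $M^*$ by
$$M_t=\arg\max\left\{\log\det(I+M):\ M\in\mathcal K,\ M(a_u)=M^*(a_u)\text{ for }u<t\right\},\tag{2}$$
and predict $\ell_a(x;\theta)$ by $\log\max\{M_t(a),1/B\}$.

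The matrix of scores need not be positive semidefinite, so we reach it through finite differences. Let $c_0,\dots,c_{p-1}$ satisfy $\sum_jc_jP(j)=P'(0)$ for all polynomials $P$ of degree less than $p$, and set
$$h=p^{-1}(d/k)^{1/(2p)}.$$
For each coordinate axis, choose a unit vector $u$ along it such that $\theta+jhu\in\Theta$ for $0\le j<p$. Apply (2) at each of these points, using the same queries. Insert the predictions into $h^{-1}\sum_jc_j\ell_a(x;\theta+jhu)$ to predict the derivative in direction $u$. This defines a prediction $g_t(a)$ of $\dot\ell_a(x;\theta)$. The average score of the observation is estimated by
$$\frac1k\sum_{t=1}^k\left[\frac1A\sum_ag_t(a)+\dot\ell_{a_t}(x;\theta)-g_t(a_t)\right].\tag{3}$$

Our procedure starts from a randomized pairwise likelihood estimate and runs projected gradient ascent with (3). Its tuning is given in Section A. Put
$$\varepsilon(n,m)^2=\frac1m\min\left\{1,\left(\frac{nd}m\right)^{1-1/p}\right\}.$$

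**Theorem 2.** *There are a constant $c=c(p,q,B)$ and a procedure with budget $m$ such that, under Assumptions 1–3, for all $t>0$,*
$$P\left(\|\hat\theta-\hat\theta^{\rm PL}\|^2>t\,\varepsilon(n,m)^2\right)\le\frac ct+\frac c{\min\{n,m\}}.$$

For $p=3$, this gives $\hat\theta-\hat\theta^{\rm PL}=o_P\{(nA)^{-1/2}\}$ whenever $n\to\infty$ and $\pi d^{2/5}\to\infty$. In (1), the extra variance is negligible on this scale only if $\pi\to1$.

### 4.3 The minimax rate

Define
$$k_*=\begin{cases}d\,(d/\lambda)^{p/(2p-1)},&\lambda\le d,\\ d^2/\lambda,&\lambda\ge d,\end{cases}\qquad n_*=\min\{n,\ m/k_*\},$$
and
$$\mathcal R=\frac\lambda{d^2n_*}=\max\left[\frac\lambda{nd^2},\ \frac1m\min\left\{1,\left(\frac\lambda d\right)^{\frac{p-1}{2p-1}}\right\}\right].$$

**Theorem 3.** *Let $m\ge k_*$.*

*(i) There are a constant $c=c(p,q,B)$ and a procedure with budget $m$, which uses the value of $\lambda$, such that under Assumptions 1–4, for all $t>0$,*
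$$P\left(\|\hat\theta-\theta_0\|^2>t\,\mathcal R\right)\le c/t+c/n_*.$$

*(ii) There are positive constants $B_0,d_0,c'$, depending only on $p$ and $q$, with the following property. If $B\ge B_0$ and $d\ge d_0$, then for every procedure with budget $m$ there are a model with binary responses and a value $\theta_0$ satisfying Assumptions 1–4 such that*
$$P\left(\|\hat\theta-\theta_0\|^2\ge c'\,\mathcal R\right)\ge1/3.$$

For $\pi\le1/2$, the worst-case order of $V(\pi)/n$ is $\lambda/(nd^2)+1/m$. There is consequently a transition at $\lambda\asymp d$. Above it, the randomized pairwise likelihood is optimal up to a constant. Below it, the term $1/m$ can be divided by $(d/\lambda)^{(p-1)/(2p-1)}$, and by nothing of larger order.

The rate $\lambda/(nd^2)$ of the complete pairwise likelihood is reached exactly when $m/n$ is at least of order $k_*$. For bounded $\lambda$ this is $d^{(3p-1)/(2p-1)}$. The exponent equals $8/5$ for $p=3$ and decreases to $3/2$ as $p$ grows.

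## 5 Discussion

Only evaluations of the model are counted. The convex programs (2) are themselves costly, so the upper bounds are not claims about running time. The lower bounds hold with unlimited computation.

Assumption 1 accommodates binary, ordinal and top-coded count responses, but not unbounded counts. The lower bounds use a covariate with many values. Some such feature is necessary in Theorem 3, because a binary model without covariates can be tabulated with $4A$ queries. Finally, the results concern point estimation. They do not show that the improved procedure retains the simple confidence intervals of Mazo et al. (2023).

## A Proofs of the theorems

Constants implied by $\lesssim$ and $\asymp$ depend only on $p,q,B$. In the proof of Theorem 3(ii) they depend only on $p,q$.

Both lower bounds put a prior on models. The covariate is uniform on $\{1,\dots,K\}$, and each of its values receives an independent copy of some hidden variables that specify the model. We let $K\to\infty$ with $n$ fixed. Ties among the $W_i$ have probability at most $n^2/K$, so we condition on distinct values. The hidden variables attached to unused values are independent of everything else and are treated as part of the seed. Thus each observation has its own hidden variables.

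The following lemmas are proved in Section B.

**Lemma A.1.** *For every $M^*\in\mathcal K$ and every sequence of pairs, the predictions (2) satisfy $\sum_t\{M_t(a_t)-M^*(a_t)\}^2\le6d$.*

**Lemma A.2.** *Suppose Assumptions 1 and 2 hold, and let $\Phi=(nA)^{-1}\sum_{i,a}F_a(X_i)^2$. For every $\theta\in\Theta$ and $m\ge1$, at most $m$ queries give an estimate of $\nabla L_n(\theta)$ that, conditionally on the data, is unbiased and has mean squared error $\lesssim(1+\Phi)\,\varepsilon(n,m)^2$.*

The third lemma concerns two urns. Let $N$ be even, let $\tau=\lceil\sqrt N\rceil$, and let $\sigma,r\ge1$ and $R\ge0$ be integers with $2\max\{\sigma,\tau\}(R+1)\le N/4$. Let $G$ have probability function $\psi(g)\propto e^{-|g|/\sqrt r}$ on $\{-R,\dots,R\}$. Let $(\omega,\omega')$ be a pair of integers independent of $G$. Given these variables, draw $s,b\in\{-1,1\}^N$ independently and uniformly subject to
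$$\sum_js_j=2\sigma(\omega-G),\qquad\sum_jb_j=2\tau(\omega'+G).\tag{4}$$

**Lemma A.3.** *Suppose that $(\omega,\omega')$ takes values in $\{-1,0,1\}^2$, with probabilities that depend on a scalar parameter, are at least $2^{-10}$, and have derivatives bounded by $M$. Let a deterministic decision tree read $J$ entries of $s$ and $J'$ entries of $b$. Then the Fisher information of its leaf is at most an absolute constant times $M^2$ times the smallest of*
$$1,\qquad \mathrm E\left[\frac{\sigma^2J}{N^2}+\frac{J+J'}N\right],\qquad \mathrm E\left[\frac{\sigma^2J}{N^2}+\frac J{Nr}+\frac{J'}N\right]+e^{-R/\sqrt r}.$$

### Proof of Theorem 1

After a linear change of parameter, $S=AI$ and $C=A(A-1)\Omega$, where $\Omega=\operatorname{diag}(\rho_1,\dots,\rho_q)$ and $0\le\rho_l\le1$. Then
$$V(\pi)=\{I+(k-\pi)\Omega\}/k,\qquad V_*(\pi)=\{I+(k-1)_+\Omega\}/k.$$
The ratio of corresponding diagonal entries is at least one. It is at most $1+k$ if $k\le1$, and at most $1+\rho_l/\{1+(k-1)\rho_l\}\le1+1/k$ if $k\ge1$. This proves the second assertion.

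Let $\mathbf T=[0,1)$ with addition modulo one. Choose a Borel isomorphism $\zeta:\mathbf T\to\mathbf R^q$ that carries the uniform law to $N(0,I)$. It exists because all nonatomic standard Borel probability spaces are isomorphic (Kechris, 1995, Theorem 17.41). The hidden variables of an observation are independent uniform elements $\xi_a$ of $\mathbf T$, one for each pair.

To generate the response, draw independent standard normal vectors $e_0$ and $e_a$, and set
$$Z_a=\theta+\Omega^{1/2}e_0+(I-\Omega)^{1/2}e_a.$$
For each $a=\{j<j'\}$, draw $U_{jj'}$ uniformly on $\mathbf T$ and put $U_{j'j}=\zeta^{-1}(Z_a)-U_{jj'}-\xi_a$. The $j$-th response is $Y_j=(U_{jj'})_{j'\ne j}$, which may be identified with a point of $[0,1]$ by the same isomorphism theorem.

The couple $(Y_j,Y_{j'})$ contains both variables attached to $a$, and at most one variable attached to any other pair. The latter variables are uniform and independent of the rest of the couple. Hence
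$$f_a=\exp(\theta^\top z-\|\theta\|^2/2),\qquad z=\zeta(u_{jj'}+u_{j'j}+\xi_a).$$
The scores are $Z_a-\theta$, so the model belongs to $\mathcal G(S,C)$.

Give $\theta$ the prior $N(0,TI)$. Since the $\xi_a$ are uniform, the sample is independent of $\theta$ and of all the $Z_{ia}$. Given the sample, a query is answered by one variable $Z_{ia}$. The procedure therefore amounts to reading sequentially at most $m$ of these variables, say $j_i$ of them in observation $i$.

The selection rule contributes to the likelihood a factor that is free of $\theta$. The posterior is thus Gaussian with precision
$$T^{-1}I+\sum_i\Gamma(j_i),\qquad\Gamma(x)=\operatorname{diag}\left(\frac x{1+(x-1)_+\rho_l}\right).$$
Each diagonal entry of $\Gamma$ is concave and nondecreasing on $[0,\infty)$, so $\sum_i\Gamma(j_i)\preceq n\Gamma(k)=nV_*(\pi)^{-1}$. Among intervals of a given length, a normal law gives the largest probability to the one centered at its mean. The prior average of the error probability is therefore at least
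$$P\left(\sqrt n\,\left|N\left(0,v^\top\{T^{-1}I+nV_*(\pi)^{-1}\}^{-1}v\right)\right|>t\right)-n^2/K.$$
Let $K$ and $T$ tend to infinity. $\square$

### Proof of Theorem 2

We may assume that $\min\{n,m\}$ exceeds a large constant. Let $n_0=\min\{n,\lfloor m/2\rfloor\}$. Query one uniform pair in each of the first $n_0$ observations, and let $\tilde\theta$ maximize the average of these terms over $\Theta$.

We claim that there are constants $0<\gamma_1<\gamma_2$ and $\eta>0$, and an event $\mathcal E$ with $P(\mathcal E^c)\lesssim1/n_0$, on which

(a) $\gamma_1I\preceq-\nabla^2L_n(\theta)\preceq\gamma_2I$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\le3\eta$;

(b) both $\tilde\theta$ and $\hat\theta^{\rm PL}$ are within $\eta$ of $\theta_0$.

Each bivariate table has at most $B$ nonzero cells, so Bartlett's identities hold. They give $\mathrm E\nabla L_n(\theta_0)=0$ and $\mathrm E\nabla^2L_n(\theta_0)=-S/A$. By Chebyshev's inequality, outside an event of probability $\lesssim1/n_0$, we have $\|\nabla^2L_n(\theta_0)+S/A\|\le1/(2B)$, and the average of $F_a(X_i)$ over the terms of either objective is at most $2\sqrt B$. The two objectives and $\nabla^2L_n$ are then Lipschitz with bounded constants. This gives (a).

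Both objectives have mean $\mathrm E\,L_n$, and their terms are bounded by $\log B$. Chebyshev's inequality on a fixed finite net makes them uniformly within $\eta^2/(3B)$ of this mean, outside another event of probability $\lesssim1/n_0$. Assumption 3 now gives (b).

Let $\Lambda=\{\theta\in\Theta:\|\theta-\tilde\theta\|\le2\eta\}$. On $\mathcal E$, the map
$$\theta\mapsto\operatorname{proj}_\Lambda\{\theta+\nabla L_n(\theta)/\gamma_2\}$$
is a contraction of $\Lambda$ with ratio $\kappa=1-\gamma_1/\gamma_2$ and fixed point $\hat\theta^{\rm PL}$. Iterate it from $\tilde\theta$. At step $u$, replace the gradient by the estimate of Lemma A.2, with fresh randomization and budget $m_u=\lceil\kappa^{-u/2}\rceil$. Stop at the largest $T$ such that $\sum_{u\le T}m_u\le m/2$, and return the last iterate.

We have $\kappa^{-T/2}\asymp m$. Also, $\varepsilon(n,m/x)\le x\,\varepsilon(n,m)$ for $x\ge1$. Let $e_u$ be the root mean squared distance from the $u$-th iterate to $\hat\theta^{\rm PL}$, given the data and the initial queries. On $\mathcal E$,
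$$e_u\le\kappa e_{u-1}+c\,(1+\Phi)^{1/2}\kappa^{-(T-u)/2}\varepsilon(n,m).$$
Since $\kappa^T\lesssim m^{-2}\le\varepsilon(n,m)$, summation gives $e_T\lesssim(1+\Phi)^{1/2}\varepsilon(n,m)$. As $\mathrm E\,\Phi\le B$,
$$\mathrm E\left[\|\hat\theta-\hat\theta^{\rm PL}\|^2\mathbf 1_{\mathcal E}\right]\lesssim\varepsilon(n,m)^2.\tag{5}$$
Markov's inequality concludes the proof. $\square$

### Proof of Theorem 3(i)

Apply the preceding procedure to the first $n'=\lfloor n_*\rfloor\ge n_*/2$ observations. On $\mathcal E$, strong concavity and the optimality of $\hat\theta^{\rm PL}$ give $\gamma_1\|\hat\theta^{\rm PL}-\theta_0\|\le\|\nabla L_{n'}(\theta_0)\|$, also when $\theta_0$ is on the boundary. By Assumption 4,
$$\mathrm E\|\nabla L_{n'}(\theta_0)\|^2\le B\lambda/(n'A)\lesssim\mathcal R.$$
The definition of $k_*$ gives $\varepsilon(n',m)^2\le\varepsilon(n',n'k_*)^2=\lambda/(d^2n')$. Combine these bounds with (5) and Markov's inequality. $\square$

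### Proof of Theorem 3(ii)

The parameter will determine the content of a first urn, up to a noise $G$. The same noise enters a second urn, whose entries are expensive to read. The two contributions cancel in the complete pairwise score, whereas a procedure has to pay to remove the noise.

#### Constructing the models

Let $N$ be the largest even integer not exceeding $d/(q+2)$. Put
$$\sigma=\min\{\lceil\sqrt\lambda\rceil,\lfloor N/100\rfloor\},\qquad\tau=\lceil\sqrt N\rceil,\qquad\Delta=\sigma/N,$$
so that $\Delta^2\asymp\lambda/d^2$. There are two cases.

- *Case I: $\sigma<\tau$.* Set $r=\lceil(N/\sigma^2)^{p/(2p-1)}\rceil$ and $R=\lfloor\sqrt N/100\rfloor$. Then $k_*\asymp Nr$, $\sigma/\tau\asymp r^{-1+1/(2p)}$ and $r\le2N^{3/5}$.
- *Case II: $\sigma\ge\tau$.* Set $r=1$ and $R=0$. Then $1/N\le\Delta^2\asymp1/k_*$.

In both cases,
$$\Delta^2+1/(Nr)\lesssim1/k_*.\tag{6}$$

For real $t$, define the random rounding $\langle t\rangle=\lfloor t-\frac12+U_1+U_2\rfloor$, with fresh independent uniform variables $U_1,U_2$ at each use. It is within $3/2$ of $t$. Conditioning on $U_1$ shows that its mean is $t$ and that its variance is $1/12+1/6$ for every $t$. For $|t|\le1/4$, it takes the values $-1,0,1$ with probabilities
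$$\tfrac12(\tfrac12-t)^2,\qquad\tfrac34-t^2,\qquad\tfrac12(\tfrac12+t)^2,\tag{7}$$
all at least $1/32$.

Let $\mu(\theta_1)=\frac18\sin(8\beta\theta_1)$, with $\beta$ to be chosen below. Draw $(s,b)$ according to (4), with
$$\omega=\langle N\theta_1/(16\sigma)\rangle,\qquad\omega'=\langle N\mu(\theta_1)/(2\tau)\rangle.$$
For large $d$, both sums in (4) are at most $N/4$ in absolute value, for all $\theta\in\Theta$. Draw also independent fair signs $z_1,\dots,z_r$.

The hidden variables of an observation are independent fair signs $e_j,e'_j$ and uniform colours $\chi_j\in\{1,\dots,r\}$, for $j\le N$. The response has five types of coordinates:

1. the $N$ signs $e_js_j$;
2. the $N$ signs $e'_jb_jz_{\chi_j}$, the $j$-th of which has colour $\chi_j$;
3. for each colour $c$, $\lfloor N/r\rfloor$ copies of $z_c$, which have colour $c$;
4. for each $l=2,\dots,q$, an independent block of $N$ signs, uniform subject to having sum $2\langle N\theta_l/16\rangle$;
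5. independent fair signs in the remaining positions.

#### Checking the assumptions

Call a pair *matched* if it consists of a coordinate of type 2 and another coordinate, of type 2 or 3, with the same colour. In terms of $s$ and $b$, the probabilities for pairs of types $(1,1)$, matched pairs of types $(2,3)$, and matched pairs of types $(2,2)$ are respectively
$$\frac{1+(s_j+s_{j'})\theta_1/8+s_js_{j'}\rho_s}4,\qquad\frac{1+b_j\mu(\theta_1)}4,\qquad\frac{1+b_jb_{j'}\rho_b}4.\tag{8}$$
Here $\rho_s=\{\mathrm E(\sum_js_j)^2-N\}/\{N(N-1)\}$, and $\rho_b$ is defined likewise. The rounding has constant variance, so
$$\rho_s=\frac N{N-1}\frac{\theta_1^2}{64}+\text{constant},\qquad\rho_b=\frac N{N-1}\mu(\theta_1)^2+\text{constant}.$$
Both are even in $\theta_1$ and lie in $[-1/16,1/16]$.

Pairs within a block of type 4 have the first form in (8), with $\theta_l$ in place of $\theta_1$. Two copies of the same $z_c$ have cell probabilities $0$ and $1/2$. Every other pair consists of independent coordinates, and coordinates of types 2, 3 and 5 are fair. Assumption 1 follows.

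For each $l$, at least $N^2$ pairs consist of a sign with mean $\pm\theta_l/8$ and an independent fair sign. Information matrices and Kullback–Leibler divergences are nonnegative, so these pairs alone give Assumption 3.

Differentiating at $\theta=0$ yields
$$\sum_a\partial_1\ell_a(X;0)=D\sum_js_j+\beta\lfloor N/r\rfloor\sum_jb_j,\qquad D=\frac18\left\{\frac{N-1}{1+\rho_s(0)}+d-N\right\}\asymp d.$$
In Case I, choose
$$\beta=\frac{\sigma D}{\tau\lfloor N/r\rfloor}\asymp r^{1/(2p)}.$$
By (4), the variable $G$ cancels and the score sum equals $2\sigma D(\omega+\omega')$. In Case II, choose $\beta=0$. Then $G=0$ and the sum equals $2\sigma D\omega$.

By (8), we may take $F_a\lesssim(1+\beta)^p\lesssim\sqrt r$ for matched pairs and $F_a\lesssim1$ for the others. Each pair is matched with prior probability at most $1/r$. With prior probability tending to one as $K\to\infty$, the proportion of matched pairs, averaged over the values of the covariate, is at most $2/r$. On this event Assumption 2 holds.

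From now on, take $\theta_0=(\theta_1,0,\dots,0)$ with $|\theta_1|\le c_0\Delta$. The arguments of the roundings that define $\omega$ and $\omega'$ have derivatives $\lesssim1/\Delta$, because $\beta\sigma/\tau\lesssim1$. For small $c_0$, both arguments therefore lie in $[-1/4,1/4]$. By (7), Lemma A.3 applies with $M\lesssim1/\Delta$.

In particular $|\omega|,|\omega'|\le1$. The blocks of type 4 have sums bounded by $2$, so $\|\sum_a\dot\ell_a(X;0)\|\lesssim\sigma d$. Consequently,
$$\mathrm E\Big\|\sum_a\dot\ell_a(X;\theta_0)\Big\|^2\lesssim\sigma^2d^2+\Delta^2\,\mathrm E\Big(\sum_aF_a\Big)^2\lesssim\lambda A.$$
This is Assumption 4.

#### Reducing queries to draws from the urns

The signs $e_j,e'_j$ are uniform under the prior. The sample therefore has a law free of $\theta_1$, and it is independent of the vectors $s,b$ and of the colours.

We answer queries with extra information, as follows. If a query involves a coordinate $j$ of type 1, reveal $s_j$. If it involves a coordinate of type 2 and another of type 2 or 3, say whether their colours match. A coordinate $j$ of type 2 is *opened*, meaning that $\chi_j$ and $b_j$ are revealed, as soon as it takes part in a match or has received at least $r/2$ negative answers. Together with the sample, this information determines the signs $e_j,e'_j$ that are needed, and hence the whole requested table.

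Consider an unopened coordinate $j$. Condition on the history, the seed, the sample, all the vectors $s,b$, and all the other colours. Then $\chi_j$ is uniform on the colours not excluded by its negative answers, and more than $r/2$ colours remain. A query involving $j$ thus produces a match with probability at most $2/r$.

A match opens at most two coordinates, and a negative answer concerns at most two. Let $J_i$ and $J'_i$ count the entries of $s$ and $b$ revealed in observation $i$. We obtain
$$\sum_iJ_i\le2m,\qquad\mathrm E\sum_iJ'_i\le\frac{4m}r+\frac{4m}r=\frac{8m}r.\tag{9}$$

#### Bounding the information

Regard the seed, the sample and the colours as auxiliary variables. Their law is free of $\theta_1$. Given them, the procedure reads entries of the $n$ independent couples $(s,b)$, one at a time.

The score of this experiment is a sum of martingale differences, one for each entry read, and each difference depends only on entries of the observation concerned. By orthogonality, the Fisher information is $\mathcal I(\theta_1)=\sum_i\mathrm E\,T_i^2$, where $T_i$ is the score of the entries read in observation $i$.

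Fix the auxiliary variables and the couples $(s,b)$ of all observations other than $i$. The procedure becomes a deterministic decision tree on the $i$-th couple, and Lemma A.3 bounds the conditional expectation of $T_i^2$. A tree that reads nothing contributes zero, and entries are read in at most $m$ observations.

In Case I, the third bound of the lemma, together with (6) and (9), gives
$$\mathcal I(\theta_1)\lesssim\frac m{\Delta^2}\left(\Delta^2+\frac1{Nr}+e^{-R/\sqrt r}\right)\lesssim\frac m{\Delta^2k_*},$$
since $R/\sqrt r\gtrsim N^{1/5}$. In Case II, the second bound gives the same conclusion. The first bound gives $\mathcal I(\theta_1)\lesssim n/\Delta^2$. Hence $\mathcal I(\theta_1)\lesssim n_*/\Delta^2$ for $|\theta_1|\le c_0\Delta$.

Let $\delta=c_1\Delta/\sqrt{n_*}$ with a small constant $c_1\le c_0$, and recall that $n_*\ge1$. The total variation distance between the experiments at $\theta_1=\delta$ and $\theta_1=-\delta$ is at most
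$$\frac12\int_{-\delta}^\delta\sqrt{\mathcal I(t)}\,dt\le\frac14.$$
At one of these two values, the prior average of $P(|\hat\theta_1-\theta_1|\ge\delta)$ is therefore at least $3/8$. Ties among the covariates and models violating the assumptions have vanishing probability as $K\to\infty$. Some admissible model thus has error probability at least $1/3$. Since $\delta^2\asymp\mathcal R$, the result follows. $\square$

## B Proofs of the lemmas in Section A

### Proof of Lemma A.1

Let $\varphi(M)=\log\det(I+M)$. Hadamard's inequality gives $0\le\varphi\le d\log2$ on $\mathcal K$. Put $Q=I+M$. The second derivative of $\varphi$ in a symmetric direction $H$ is $-\|Q^{-1/2}HQ^{-1/2}\|_F^2$, and
$$|H_{jj'}|\le\sqrt{Q_{jj}Q_{j'j'}}\,\|Q^{-1/2}HQ^{-1/2}\|_F\le2\,\|Q^{-1/2}HQ^{-1/2}\|_F.$$
The second derivative is therefore at most $-H(a)^2/4$ for every pair $a$.

Take $H=M_{t+1}-M_t$. The matrix $M_{t+1}$ is feasible at step $t$, so the first derivative at $M_t$ in direction $H$ is nonpositive. As $M_{t+1}(a_t)=M^*(a_t)$, Taylor's formula gives
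$$\varphi(M_t)-\varphi(M_{t+1})\ge\{M^*(a_t)-M_t(a_t)\}^2/8.$$
Sum over $t$ and use $8\log2<6$. $\square$

### Proof of Lemma A.2

If $m<nd$, average the gradients of $m$ terms drawn uniformly with replacement. The mean squared error is at most $q\Phi/m$.

If $m\ge nd$, apply (3) independently to each observation with $k=\lfloor m/n\rfloor$, and average the results. Given the earlier queries, each bracket in (3) has mean $A^{-1}\sum_a\dot\ell_a(x;\theta)$. Hence (3) is unbiased, and its mean squared error is at most
$$k^{-2}\,\mathrm E\sum_t\|\dot\ell_{a_t}(x;\theta)-g_t(a_t)\|^2.$$

By Taylor's formula, the finite differences have error $\lesssim h^{p-1}F_a(x)$. The observed cells have probability at least $1/B$ throughout $\Theta$. A predicted logarithm therefore errs by at most $B$ times the error of the predicted probability. Applying Lemma A.1 at each of the at most $pq$ parameter values, we bound the last display by a constant times
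$$\frac d{k^2h^2}+\frac{h^{2p-2}}{kA}\sum_aF_a(x)^2\ \lesssim\ \frac1k\left(\frac dk\right)^{1-1/p}\left\{1+\frac1A\sum_aF_a(x)^2\right\}.$$
Averaging the $n$ independent estimates proves the lemma. $\square$

### Proof of Lemma A.3

The law $P$ of the leaf is a mixture of nine parameter-free laws, indexed by $(\omega,\omega')$. The derivatives of the weights sum to zero. Hence $|\dot P(y)|\lesssim M\sum|Q(y)-Q'(y)|$, where the sum runs over the components $Q,Q'$ that are neighbours in the $3\times3$ grid. Also $P\gtrsim Q+Q'$. The Fisher information is therefore $\lesssim M^2\sum H(Q,Q')$, where
$$H(Q,Q')=\sum_y\left\{\sqrt{Q(y)}-\sqrt{Q'(y)}\right\}^2\le2.$$
This proves the first bound. For the other two, note that expectations of nonnegative variables under $Q$ or $Q'$ are at most $2^{10}$ times those under $P$.

Let $K$ be the law of the leaf when both sums in (4) are fixed, and let $K'$ be its law when the first sum is changed by $2\sigma$. We claim that
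$$\sum_{y:\,J\le N/4}\left\{\sqrt{K(y)}-\sqrt{K'(y)}\right\}^2\lesssim\frac{\sigma^2}{N^2}\,\mathrm E_KJ.\tag{10}$$
Stop the tree just before $J$ would exceed $N/4$. Each urn initially holds at least $3N/8$ signs of each kind. The conditional probabilities of the next entry of $s$ under $K$ and $K'$ therefore lie in $[1/8,7/8]$, and they differ by at most $4\sigma/(3N)$. Those of the next entry of $b$ coincide. The chain rule bounds the Kullback–Leibler divergence of the stopped tree by the right side of (10). This divergence dominates the squared Hellinger distance, which proves the claim.

In the same way, if only the second sum is changed, by $2\tau$, then
$$\sum_{y:\,J'\le N/4}\left\{\sqrt{K(y)}-\sqrt{K'(y)}\right\}^2\lesssim\frac{\mathrm E_KJ'}N.\tag{11}$$
We pass from fixed sums to mixtures over $G$ by the inequality
$$\Big(\sqrt{\textstyle\sum_gu_g}-\sqrt{\textstyle\sum_gv_g}\Big)^2\le\sum_g(\sqrt{u_g}-\sqrt{v_g})^2.$$

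By Markov's inequality, leaves with $J'>N/4$ contribute $\lesssim\mathrm EJ'/N$ to $H(Q,Q')$. If $Q$ and $Q'$ differ in $\omega'$, pair equal values of $G$ and apply (11) to the other leaves. This gives $H(Q,Q')\lesssim\mathrm EJ'/N$.

Suppose now that $Q'$ is obtained from $Q$ by replacing $\omega$ with $\omega+1$. Pairing equal values of $G$ and applying (10) shows that leaves with $J\le N/4$ contribute $\lesssim(\sigma/N)^2\mathrm EJ$. Leaves with $J>N/4$ contribute $\lesssim\mathrm EJ/N$ by Markov's inequality. This proves the second bound.

For the third bound, we treat the leaves with $J>N/4$ and $J'\le N/4$ differently. Pair $G=g$ under $Q$ with $G=g+1$ under $Q'$, and denote the conditional laws of the leaf by $K_g$ and $K'_g$. By (4), the first sums agree and the second sums differ by $2\tau$. For $-R\le g<R$,
$$\left\{\sqrt{\psi(g)K_g}-\sqrt{\psi(g+1)K'_g}\right\}^2\le2\psi(g)\left(\sqrt{K_g}-\sqrt{K'_g}\right)^2+2\left\{\sqrt{\psi(g)}-\sqrt{\psi(g+1)}\right\}^2K'_g,$$
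and $\{\sqrt{\psi(g)}-\sqrt{\psi(g+1)}\}^2\lesssim\psi(g+1)/r$. The two unpaired end values contribute at most $2\psi(R)\le2e^{-R/\sqrt r}$. Summing over $g$ and over these leaves, and using (11), we obtain at most a constant times
$$\frac{\mathrm EJ'}N+\frac{Q'(J>N/4)}r+e^{-R/\sqrt r}\ \lesssim\ \frac{\mathrm EJ'}N+\frac{\mathrm EJ}{Nr}+e^{-R/\sqrt r}.$$
This proves the third bound. $\square$

## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2023). When composite likelihood meets stochastic approximation. arXiv:2310.04165.

Ben-David, S. and E. Blais (2020). A new minimax theorem for randomized algorithms. In *IEEE Symposium on Foundations of Computer Science*.

Bevilacqua, M., F. Cuevas-Pacheco, and C. Caamaño-Carrillo (2026). Fast stochastic nearest neighbor pairwise composite likelihood for massive spatial datasets. arXiv:2607.06142.

Christiano, P. (2014). Online local learning via semidefinite programming. In *ACM Symposium on Theory of Computing*.

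Cochran, W. G. (1977). *Sampling Techniques* (3rd ed.). Wiley.

Dempster, A. P. (1972). Covariance selection. *Biometrics 28*, 157–175.

Dillon, J. V. and G. Lebanon (2010). Stochastic composite likelihood. *Journal of Machine Learning Research 11*, 2597–2633.

Friedlander, M. P. and M. Schmidt (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing 34*, A1380–A1405.

Hazan, E., S. Kale, and S. Shalev-Shwartz (2012). Near-optimal algorithms for online matrix prediction. In *Conference on Learning Theory*.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics 80*, 221–239.

Mazo, G., D. Karlis, and A. Rau (2023). A randomized pairwise likelihood method for complex statistical inferences (with supplement). *Journal of the American Statistical Association*. doi:10.1080/01621459.2023.2257367.

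Mazumdar, A. and B. Saha (2017). Query complexity of clustering with side information. In *Advances in Neural Information Processing Systems*.

Musco, C. and D. P. Woodruff (2017). Sublinear time low-rank approximation of positive semidefinite matrices. In *IEEE Symposium on Foundations of Computer Science*.

Quiroz, M., R. Kohn, M. Villani, and M.-N. Tran (2019). Speeding up MCMC by efficient data subsampling. *Journal of the American Statistical Association 114*, 831–843.

Shannon, C. E. (1949). Communication theory of secrecy systems. *Bell System Technical Journal 28*, 656–715.

Su, M., Q. Wang, and R. Wang (2023). A moment-assisted approach for improving subsampling-based MLE with large-scale data. arXiv:2309.09872.

Varin, C., N. Reid, and D. Firth (2011). An overview of composite likelihood methods. *Statistica Sinica 21*, 5–42.
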